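# ON THE KERNELS FOR WHICH THE SAMPLE MODE IS ASYMPTOTICALLY NORMAL

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $\theta_n$ maximize a kernel estimate of a density $f$ on $R^d$, formed from $n$ independent observations with kernel $K$ and bandwidth $h$. For which kernels is $\theta_n$ asymptotically normal?

Parzen ([9], Theorem 5A) proved normality for $d=1$, requiring among other things that $K$ have somewhat more than two derivatives and that $nh^6\to\infty$. Eddy [5] admitted kernels with one bounded derivative, and Romano [12] admitted random bandwidths. Mokkadem and Pelletier [8] and Yamasaki and Tanaka [15] treated $d>1$ with twice differentiable kernels. For the uniform kernel, on the other hand, Chernoff [4] found a different rate and a limit which is not normal (see Chacón [3] for a survey). All these papers give sufficient conditions. We know of none which determines where normality ends.

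Here we give a necessary and sufficient condition. Our standing assumptions, stated fully in Section 1, are in brief the following.

- The density is uniformly continuous and twice continuously differentiable near its unique, nondegenerate mode, with a further condition on $f$ or $K$ far from the mode.
- The kernel is bounded, integrable and Hölder continuous in an integrated sense which permits jumps. It has a square integrable gradient outside some ball.
- The bandwidth is nonrandom, $\liminf nh^{d+4}>0$, and $h^2\log n\to0$.

Let $k$ be the Fourier transform of $K$. We show in Section 4 that, for nonincreasing $h$, *the sample mode, suitably centered and scaled, is asymptotically normal if and only if $nh^{d+4}\to\infty$ and $\int_{|u|\le T}|u|^2|k(u)|^2du$ is a slowly varying function of $T$.* It then has Parzen's rate exactly when this integral is bounded.

In Section 5 we take $d=1$ and $nh^5\to\infty$, and find all possible joint limit laws of the location and the excess height of the maximum, when the height has a nonzero limit. They form a one-parameter family which contains the laws of Parzen and of Chernoff.

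Reducing the problem to the maximum of a Gaussian process is the method of Chernoff [4], Eddy [5], and Kim and Pollard [7]. Fractional Brownian limits and logarithmic corrections have precedents in nonregular maximum likelihood estimation (Prakasa Rao [11], Woodroofe [14]). The criterion itself has the form of the classical one for attraction to the normal law (Feller [6], XVII.5). The main work lies in the converse statements, where the local process is not known beforehand to converge, or even to be tight. There we use a variant of Pólya peaks (see [2], Section 2.5).

**1. A class of kernels and their scales.** Let $X_1,X_2,\dots$ be independent with density $f$, and let

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad \bar f_n(x)=E[f_n(x)].\tag{1.1}$$

By a sample mode we mean any random vector $\theta_n$ with $f_n(\theta_n)\ge\sup f_n-1/n$. The probability space is taken complete, so that the suprema below are measurable. The letter $C$ denotes positive constants which may change from line to line.

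Let $w_r(y)=\sup_{|t|\le r}|K(y+t)-K(y)|$. We *assume* that $K$ is a bounded integrable Borel function with $\int K=1$, and that

$$\|w_r\|_p\le Cr^\gamma\quad(0<r\le1)\quad\text{for some }2\le p<\infty,\ \gamma>0,\tag{1.2}$$

$$K\text{ has a square integrable weak gradient outside some ball.}\tag{1.3}$$

A compactly supported kernel qualifies if it is Hölder continuous or, for $d=1$, of bounded variation. For $d=1$ so does every absolutely continuous kernel with $K'\in L^2$, since $\|w_r\|_2\le2r\|K'\|_2$. In any dimension so does every Lipschitz kernel with $\nabla K\in L^2$: here $w_1^{d+1}(y)\le C\int_{|t|\le2}|K(y+t)|dt$, and one takes $p=d+2$.

We *assume* that $f$ is uniformly continuous with a unique mode $\theta$, that it is $C^2$ near $\theta$, and that $B=-D^2f(\theta)$ is positive definite. We also *assume* one of the following:

- $f$ is $C^2$ on $R^d$ with bounded second derivatives;
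- $K$ is $C^2$ outside a ball and $|y|^{d+2}|D^2K(y)|\to0$ as $|y|\to\infty$ (as when $K$ has compact support).

As $h\to0$, we then have $\bar f_n\to f$ uniformly, and $D^2\bar f_n\to D^2f$ uniformly near $\theta$. In the first case one differentiates $f$ under the integral. In the second one splits $f$ with a smooth cutoff, and notes that the part at distance more than $\epsilon$ contributes at most $\epsilon^{-d-2}\sup_{|y|\ge\epsilon/h}|y|^{d+2}|D^2K(y)|$. Hence for large $n$ the function $\bar f_n$ has a unique mode $\bar\theta_n$, which tends to $\theta$. With $q(x)=\frac12x\cdot Bx$,

$$\bar f_n(\bar\theta_n+x)-\bar f_n(\bar\theta_n)=-\{1+o(1)\}q(x)\qquad(n\to\infty,\ x\to0).\tag{1.4}$$

Write $\lambda=nh^d$ and $m=m_n=nh^{d+4}$. We *assume* finally that

$$\liminf m_n>0,\qquad h^2\log n\to0.\tag{1.5}$$

*All the preceding assumptions are in force throughout the paper.* For converse statements only, we add

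$$\limsup h(n+1)/h(n)\le1,\tag{1.6}$$

which holds if $h$ is nonincreasing.

*The roughness of the kernel.* Let $k(u)=\int e^{-iu\cdot y}K(y)dy$ and $F(du)=(2\pi)^{-d}|k(u)|^2du$. Define

$$\sigma^2(t)=\int\{K(y+t)-K(y)\}^2dy=\int|e^{iu\cdot t}-1|^2F(du),$$

$$J(T)=\int_{|u|\le T}uu^{\top}F(du),\qquad j(T)=\operatorname{tr}J(T).$$

Let $s(r)=\max_{|t|\le r}\sigma(t)$. This function is continuous, bounded, and positive for $r>0$. Since $\sigma$ is subadditive, and by interpolation between $L^1$ and $L^p$ in (1.2), there is a $\beta\in(0,1]$ such that

$$s(ur)\le(1+u)s(r),\qquad \frac{r\,s(1)}{1+r}\le s(r)\le Cr^\beta\qquad(u,r>0).\tag{1.7}$$

Put $\rho_r(t)=\sigma(rt)/s(r)$.

LEMMA 1a. *If $j$ varies slowly at infinity then, uniformly for bounded $t$,*

$$T^2\sigma^2(t/T)=t\cdot J(T)t+o(j(T)).\tag{1.8}$$

*Conversely, suppose that every sequence $r\to0$ has a subsequence along which $\rho_r^2$ converges locally uniformly to a quadratic form. Then $j$ varies slowly.*

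PROOF. If $j$ varies slowly, then $j(2^lT)\le2^lj(T)$ for all $l\ge0$ when $T$ is large. By dominated convergence,

$$T^2F(|u|>T)\le\sum_{l\ge0}4^{-l}\{j(2^{l+1}T)-j(2^lT)\}=o(j(T)).$$

Since $\big||e^{ix}-1|^2-x^2\big|\le\min(x^2,x^4)$, the region $|u|\le T$ contributes to (1.8) an error of at most $C\epsilon^2j(T)+C\{j(T)-j(\epsilon T)\}$, for any $\epsilon\in(0,1)$. This proves (1.8).

Under the hypothesis of the converse, uniformly for $|t|\le1$,

$$\int|e^{iru\cdot t}-1|^4F(du)=4\sigma^2(rt)-\sigma^2(2rt)=o(s^2(r)).$$

The average of the integrand over $|t|\le1$ is bounded away from zero for $|ru|\ge1$. Hence $F(|u|>1/r)=o(s^2(r))$. But $s^2(r)\le r^2j(1/r)+4F(|u|>1/r)$, so that $T^2F(|u|>T)=o(j(T))$. Therefore $j(2T)-j(T)=o(j(T))$, which suffices because $j$ is monotone. ∎

Call a bounded set of positive numbers $r$ *regular*, with constants $A,\alpha>0$, if each of its members satisfies

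$$s(ur)\le Au^\alpha s(r)\qquad(0<u\le1).\tag{1.9}$$

The corresponding functions $\rho_r$ are equicontinuous, and so relatively compact under locally uniform convergence. We call any of their limits $\rho$ a *profile* with constants $A,\alpha$, and write $s_\rho(u)=\max_{|t|\le u}\rho(t)$. A profile is even and subadditive, with $s_\rho(1)=1$ and $\rho(t)\le1+|t|$, and with $\rho(t)\le A|t|^\alpha$ for $|t|\le1$.

Fix $0<\alpha<\beta$, and let $g(r)=s(r)/r^\alpha$ and $g^*(r)=\max_{0<r'\le r}g(r')$. Call $r$ a *record* if $g(r)=g^*(r)$. Since $g(0+)=0$, there are arbitrarily small records, and they satisfy (1.9) with $A=1$. Let $\Omega_\alpha$ be the nonempty set of profiles obtained along records tending to $0$. The next lemma lets us pass from records to all scales.

LEMMA 1b. (i) *The ratio $s_\rho(u)/u^\alpha$ is unbounded over $\rho\in\Omega_\alpha$, $u\ge1$.*

(ii) *Suppose that, for some $U>1$, every $\rho\in\Omega_\alpha$ satisfies $s_\rho(U)>U^\alpha$. Let $L\ge1$. Then every sequence $r\to0$ has a subsequence along which $\rho_r\to\rho(u\,\cdot)/s_\rho(u)$ locally uniformly, for some $\rho\in\Omega_\alpha$ and $u\ge L$.*

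PROOF. (i) Suppose the ratio is at most $C_0$, and fix $U>1$. By compactness, $g^*(Ur')\le2C_0g(r')$ for all small records $r'$. Let $r$ be small. If $g^*(Ur)>g^*(r)$, the first point $r'$ of $[r,Ur]$ at which $g(r')=g^*(r)$ is a record. In every case, therefore, $g^*(Ur)\le2C_0g^*(r)$. By iteration and (1.7), for some $r_0>0$ and all $l$,

$$(2C_0)^{-l}g^*(r_0)\le g^*(r_0U^{-l})\le CU^{-l(\beta-\alpha)}.$$

Thus $U^{\beta-\alpha}\le2C_0$, which is false for large $U$.

(ii) By compactness, $g(Ur')>g(r')$ for all small records $r'$. Given a small $r$, let $r'$ maximize $g$ on $(0,r/L]$. Then $r'$ is a record, and necessarily $Ur'>r/L$. Hence $r/r'\in[L,LU]$. It remains to choose a subsequence along which $r/r'$ and $\rho_{r'}$ both converge. ∎

Table 1 gives examples for $d=1$, together with the conclusions of Sections 4 and 5 when $nh^5\to\infty$.

TABLE 1

| $K(y)$ on $(-1,1)$, up to a factor (zero elsewhere) | order of $\sigma^2(t)$, $t\downarrow0$ | order of $\theta_n-\bar\theta_n$ | limit law |
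|---|---|---|---|
| $(1-y^2)^a,\ a>\frac12$ | $t^2$ | $(nh^3)^{-1/2}$ | normal |
| $(1-y^2)^{1/2}$ | $t^2\log(1/t)$ | $\{\log(nh^5)/nh^3\}^{1/2}$ | normal |
| $(1-y^2)^a,\ 0<a<\frac12$ | $t^{2H},\ H=a+\frac12$ | $h(nh^5)^{-1/(4-2H)}$ | not normal |
| $1$ | $t$ | $(nh^2)^{-1/3}$ | Chernoff's |
| $1+\sin(\lvert y\rvert^{-a}),\ a>0$ | $t^{2H},\ H=1/(2a+2)$ | $h(nh^5)^{-1/(4-2H)}$ | not normal |

In the second row $k(u)$ is $2/u$ times the Bessel function of order one, whence $j(T)\sim4\pi^{-2}\log T$. In the third row one finds $\sigma^2(t)\sim Ct^{2H}$ by substituting $y=\pm1+tz$. In the last, one finds the same by substituting $y=t^{1/(a+1)}z$ and applying the Riemann–Lebesgue lemma.

**2. The maximum of a Gaussian process with parabolic drift.** We use two facts about a separable centered Gaussian process ([1], Theorems 1.3.3 and 2.1.1). Dudley's bound states that its expected supremum is at most $C\int(\log N(\epsilon))^{1/2}d\epsilon$, where $N$ is the covering number in the $L^2$ distance. Borell's inequality states that the supremum, if finite, exceeds its mean by $y$ with probability at most $\exp(-y^2/2v)$, where $v$ is the greatest variance.

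Let $\rho$ be a profile. Each $\rho_r^2$ is the variance function of a Gaussian process with stationary increments, and so is the limit $\rho^2$. Since $\rho$ is Hölder continuous, there is a continuous centered Gaussian process $G$ with $G(0)=0$ and $E\{G(t)-G(t')\}^2=f(\theta)\rho^2(t-t')$. Dudley's bound gives

$$E\sup_{|t|\le L}|G(t)|\le CL\log3L\qquad(L\ge1).\tag{2.1}$$

Summing over the ball $|t|\le x$ and the dyadic shells outside it, we obtain

$$E\sup_t\frac{|G(t)|}{x^2+q(t)}\le\frac{C\log3x}{x}\qquad(x\ge1).\tag{2.2}$$

The constants depend on $\rho$ only through $A$ and $\alpha$. By (2.1), $G(t)=o(|t|^2)$ almost surely. Hence for $c>0$ the process $cG-q$ attains a maximum $M(\rho,c)\ge0$ at some point $\tau(\rho,c)$. Let

$$v_\rho(x)=\sup_t\frac{\rho(t)}{x^2+q(t)}\qquad(x>0).$$

This supremum is attained. Since $x^2v_\rho(x)=\sup_t\rho(xt)/\{1+q(t)\}$ and $\rho(xt)\le(1+|t|)s_\rho(x)$,

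$$C^{-1}s_\rho(x)\le x^2v_\rho(x)\le Cs_\rho(x).\tag{2.3}$$

In what follows, normal laws are allowed to be singular.

THEOREM 2A. (i) *The point $\tau(\rho,c)$ is almost surely unique, and is not almost surely constant.*

(ii) *It is normally distributed if and only if $\rho^2$ is a quadratic form.*

(iii) *For fixed $c$, as $x\to\infty$, uniformly over profiles with given constants,*

$$-\log P[M(\rho,c)>x^2]\sim\{2c^2f(\theta)v_\rho^2(x)\}^{-1}.\tag{2.4}$$

REMARK. The idea of proving uniqueness by a linear perturbation and stationarity is found in Pimentel [10].

PROOF. (i) The function $z\mapsto\max_t\{cG(t)-q(t)+z\cdot Bt\}$ is finite and convex, and $Bt$ is a subgradient whenever $t$ is a maximizer. So the maximizer of $cG(t)-q(t-z)$ is unique for almost every $z$. By stationarity of increments the probability of uniqueness does not depend on $z$, and by Fubini's theorem it equals $1$.

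If $\tau=t_0$ almost surely, then for each $t$ the normal variable $cG(t_0+t)-cG(t_0)$ is bounded above by $q(t_0+t)-q(t_0)$. This forces $\rho\equiv0$, a contradiction.

(ii) If $\rho^2$ is quadratic, then $cG(t)=\xi\cdot t$ with $\xi$ normal, and $\tau=B^{-1}\xi$.

In general $\exp(-\rho^2)$ is a continuous limit of symmetric compound Poisson characteristic functions. The Lévy–Khinchin formula gives

$$\rho^2(t)=t\cdot Qt+\rho_0^2(t),\qquad\rho_0^2(t)=\int(1-\cos u\cdot t)\,\nu(du),$$

where $Q$ is nonnegative definite and $\int\min(1,|u|^2)\nu(du)<\infty$. By dominated convergence, $\rho_0(t)=o(|t|)$ as $|t|\to\infty$. We may thus write $cG(t)=\xi\cdot t+G_0(t)$, where $\xi$ is normal and $G_0$ is an independent Gaussian process with stationary increments and variance $c^2f(\theta)\rho_0^2$. Since $\rho_0\le\rho$, the process $G_0$ may be taken continuous, and (2.2) and the arguments in (i) apply to it. Let $\tau_0$ maximize $G_0-q$.

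Now $\tau$ maximizes $G_0(t)-q(t-B^{-1}\xi)$. Given $\xi$, therefore, $\tau-B^{-1}\xi$ has the law of $\tau_0$. So $\tau$ is the sum of $B^{-1}\xi$ and an independent copy of $\tau_0$. If $\tau$ is normal, division of characteristic functions shows that $\tau_0$ is normal.

On the other hand $G_0(\tau_0)\ge q(\tau_0)$, so that $|\tau_0|\ge x$ implies

$$\sup_t\,G_0(t)/\{x^2+q(t)\}\ge C^{-1}.$$

The mean of this supremum tends to $0$ by (2.2). The greatest variance is $o(x^{-2})$, because $\rho_0(t)=o(|t|)$. By Borell's inequality,

$$-x^{-2}\log P[|\tau_0|\ge x]\to\infty.$$

A normal vector with this property is constant. By the argument in (i), $\rho_0\equiv0$.

(iii) The event in (2.4) is that $\sup_tcG(t)/\{x^2+q(t)\}>1$. The greatest variance is $c^2f(\theta)v_\rho^2(x)$, which is at most $Cx^{-2}$ for $x\ge1$. Borell's inequality and (2.2) give the upper bound for the probability. The normal tail at the point of greatest variance gives the lower bound. ∎

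**3. Limits of the sample mode along subsequences.** Define the *excess height* of the maximum by

$$D_n=\sup_xf_n(x)-f_n(\bar\theta_n).$$

THEOREM 3A. *Let $(n,r)$ run through a sequence of pairs in which $n\to\infty$, the numbers $r$ form a regular set, $\rho_r\to\rho$ locally uniformly, and*

$$s(r)/(m^{1/2}r^2)\to c\in(0,\infty).\tag{3.1}$$

*Then*

$$\Big(\frac{\theta_n-\bar\theta_n}{hr},\ \frac{D_n}{h^2r^2}\Big)\to\big(\tau(\rho,c),\,M(\rho,c)\big)\quad\text{in distribution.}\tag{3.2}$$

PROOF. Let $Y_i=(X_i-\bar\theta_n)/h$, which has density $h^df(\bar\theta_n+hy)$. Put

$$S_n(t)=\sum_{i=1}^n\{K(t-Y_i)-EK(t-Y_i)\},\qquad b=\lambda h^2r^2,\qquad W_n(t)=\frac{S_n(rt)-S_n(0)}b.$$

By (1.4), locally uniformly in $t$,

$$(hr)^{-2}\{f_n(\bar\theta_n+hrt)-f_n(\bar\theta_n)\}=W_n(t)-q(t)+o(1).\tag{3.3}$$

By (3.1) and (1.7), $r\ge C^{-1}m^{-1/2}$. Consequently

$$b\ge C^{-1}h^{-2},\qquad\lambda^{1/2}s(r)/b\to c.\tag{3.4}$$

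*Oscillation over very small balls.* Let $\eta=n^{-1/\gamma}$ and $R_n(t)=\sup_{|t'-t|\le\eta}|S_n(t')-S_n(t)|$. Then

$$R_n(t)\le\sum_iw_\eta(t-Y_i)+nEw_\eta(t-Y_1).$$

By Hölder's inequality and (1.2), $Ew_\eta(t-Y_1)\le C/n$. Since $w_\eta$ is bounded, it follows that

$$E\exp R_n(t)\le C\quad\text{for all }t.\tag{3.5}$$

*Consistency.* We have $\operatorname{Var}S_n(t)\le C\lambda$. Fix $\epsilon>0$. By Bernstein's inequality and (3.5), the probability that $|S_n|$ exceeds $\epsilon\lambda$ somewhere on a given ball of radius $\eta$ is at most $Ce^{-\lambda/C}$. The same holds if one term of $S_n$ is omitted.

Let $E_n=\{y:|K(y)|>1/n\}$. The function $|K|+w_1$ belongs to $L^p$ and exceeds $1/n$ on the unit ball about each point of $E_n$. Hence $E_n$ contains at most $Cn^p$ points at mutual distances greater than $2$, and it can be covered by $n^C$ balls of radius $\eta$.

For each $i$, condition on $Y_i$ and omit the $i$th term. We find that, outside an event of probability at most $n^Ce^{-\lambda/C}$, we have $|S_n|\le\epsilon\lambda+C$ on $\bigcup_i(Y_i+E_n)$. This probability tends to $0$, since $\lambda\ge C^{-1}n^{4/(d+4)}$. For $t$ outside the union, $f_n(\bar\theta_n+ht)\le1/\lambda$.

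Thus $\sup(f_n-f)^+\to0$ in probability. Also $f_n(\theta)\to f(\theta)$ in probability. It follows that $f(\theta_n)\to f(\theta)$, and hence $\theta_n\to\theta$, in probability.

*Equicontinuity.* Suppose each of $U_1,\dots,U_N$ is a sum of independent centered variables bounded by a fixed constant, and has variance at most $v$. Then ([13], Lemmas 2.2.9 and 2.2.10)

$$E\max_l|U_l|\le C\{(v\log2N)^{1/2}+\log2N\}.\tag{3.6}$$

Let $0<\epsilon\le1\le L$ and $\ell=\log(3L/\epsilon)$. In the ball of radius $Lr$ choose nets of mesh $r_l=\epsilon r2^{1-2^l}$ for $l=0,\dots,l_1$, where $l_1$ is the first index with $r_l\le\eta$. Their sizes $N_l$ may be taken to satisfy $\log2N_l\le C2^l\ell$. Moreover $2^{l_1}\le C\log n$.

Join each point of the ball to the nearest point of the last net, and each point of a net to the nearest point of the preceding net. Two points within $\epsilon r$ of each other lead to points of the first net within $5\epsilon r$ of each other. Now

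$$\operatorname{Var}\{S_n(t)-S_n(t')\}\le\lambda f(\theta)\sigma^2(t-t').$$

By (1.9) and (3.4), the increment of $S_n$ along a link from net $l$ to net $l-1$ has standard deviation at most $Cb\epsilon^\alpha2^{-\alpha2^{l-1}}$. For the relevant pairs in the first net the bound is $Cb\epsilon^\alpha$. Apply (3.6) at each level. By (3.5), the links to the last net contribute at most $\log(CN_{l_1})$. The total is at most $C\ell(b\epsilon^\alpha+\log n)$. Dividing by $b$ and using (3.4),

$$E\sup_{|t|,|t'|\le L,\ |t-t'|\le\epsilon}|W_n(t)-W_n(t')|\le C(\epsilon^\alpha+h^2\log n)\log(3L/\epsilon).\tag{3.7}$$

By (1.5), the $W_n$ are asymptotically equicontinuous on balls. Taking $\epsilon=1$, and joining $t$ to $0$ by at most $L+1$ steps of length at most one, we see also that $W_n$ satisfies (2.1), and hence (2.2), uniformly in $n$.

*Finite dimensional distributions.* By (1.4),

$$\operatorname{Var}\{W_n(t)-W_n(t')\}=\frac\lambda{b^2}\int\{K(rt-y)-K(rt'-y)\}^2f(\bar\theta_n+hy)\,dy+O(1/n).$$

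On any ball $|y|\le R$, the factor $f(\bar\theta_n+hy)$ tends uniformly to $f(\theta)$. For large $R$, by (1.3) and (1.7), the integral of the squared difference over $|y|>R$ is at most

$$Cs^2(r)\int_{|y|>R/2}|\nabla K|^2dy.$$

By (3.4), the variance therefore tends to $c^2f(\theta)\rho^2(t-t')$. The summands of $W_n$ are bounded by $C/b\to0$, so Lindeberg's theorem applies. Together with (3.7), this shows that $W_n\to cG$ in distribution, uniformly on every ball.

*The maximum.* Let $t_n=(\theta_n-\bar\theta_n)/hr$. By consistency and (1.4), with probability tending to one,

$$W_n(t_n)\ge\tfrac12q(t_n)-(nh^2r^2)^{-1},$$

and $nh^2r^2=bh^{-d}\to\infty$. So (2.2) for $W_n$ shows that $t_n$ is tight. The point $t_n$ maximizes the left side of (3.3) to within $o(1)$. Hence in every joint limit of $(W_n,t_n)$ the second coordinate maximizes $cG-q$, and by Theorem 2A(i) it equals $\tau(\rho,c)$. Finally $D_n/(hr)^2=W_n(t_n)-q(t_n)+o_P(1)$, which gives (3.2). ∎

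COROLLARY 3A. *Suppose that $m\to\infty$ and (1.6) holds. For every $\alpha\in(0,\beta)$, $\rho\in\Omega_\alpha$ and $c>0$, there is a sequence of pairs $(n,r)$, with $n\to\infty$ and $r\to0$, along which (3.1) and (3.2) hold.*

PROOF. Take records $r\to0$ with $\rho_r\to\rho$. To each attach the least $n$ for which $m_n^{1/2}\ge s(r)/(cr^2)$. The right side tends to infinity by (1.7), so $n\to\infty$. By (1.6), $\limsup m_n/m_{n-1}\le1$, which gives (3.1). ∎

**4. A necessary and sufficient condition for asymptotic normality.** We say that $\theta_n$ is *asymptotically normal* if there are vectors $z_n$ and numbers $a_n>0$ such that every subsequence of $(\theta_n-z_n)/a_n$ has a further subsequence converging to a normal law other than a point mass. This includes convergence of $A_n^{-1}(\theta_n-z_n)$ to $N(0,I)$ for matrices $A_n$, as one sees by taking $a_n=\|A_n\|$.

THEOREM 4A. *Let the standing assumptions of Section 1 hold.*

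(a) *Suppose that*

$$nh^{d+4}\to\infty\quad\text{and}\quad j(2T)/j(T)\to1\ \text{ as }T\to\infty.\tag{4.1}$$

*Define $T_n$ by $T_n^2j(T_n)=nh^{d+4}$. Then the Prokhorov distance between the law of*

$$\{nh^{d+2}/j(T_n)\}^{1/2}(\theta_n-\bar\theta_n)$$

*and the law*

$$N\big(0,\ f(\theta)B^{-1}J(T_n)B^{-1}/j(T_n)\big)$$

*tends to $0$. In particular $\theta_n$ is asymptotically normal. One may replace $\bar\theta_n$ by $\theta$ if and only if*

$$\{nh^{d+2}/j(T_n)\}^{1/2}\,\nabla\bar f_n(\theta)\to0.\tag{4.2}$$

(b) *Conversely, if (1.6) holds and $\theta_n$ is asymptotically normal, then (4.1) holds.*

PROOF. (a) Let $r=1/T_n$, so that $r\to0$ and $(hr)^{-2}=nh^{d+2}/j(T_n)$. By (1.8), $T^2s^2(1/T)/j(T)$ lies between positive constants for large $T$. Also $j(T/u)\le2u^{-1}j(T)$ for $0<u\le1$ and large $T$. So our numbers $r$ are regular with $\alpha=\frac12$.

Every subsequence has a further subsequence along which $J(T_n)/j(T_n)$ tends to a matrix $Q$ of trace one. By (1.8), Theorem 3A applies along it, with $c^2=\|Q\|$ (the greatest eigenvalue) and $c^2\rho^2(t)=t\cdot Qt$. Then $cG(t)=\xi\cdot t$, where $\xi$ is $N(0,f(\theta)Q)$, and $\tau=B^{-1}\xi$. This proves the first assertion. The last follows from

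$$\nabla\bar f_n(\theta)=\nabla\bar f_n(\theta)-\nabla\bar f_n(\bar\theta_n)=\{B+o(1)\}(\bar\theta_n-\theta).$$

(b) We use convergence of types: if one sequence has nonconstant limits under two choices of center and scalar norming, then the two limit laws differ only in location and scale. By Theorem 2A(i), every limit $\tau(\rho,c)$ obtained in (3.2) must therefore be normal. By Theorem 2A(ii), the corresponding $\rho^2$ must be quadratic.

Suppose $m$ does not tend to infinity. By (1.5) it has a subsequence with a finite positive limit. Along it Theorem 3A applies with $r=1$ and $\rho=\sigma/s(1)$. This $\rho$ is bounded and not zero, so $\rho^2$ is not quadratic, a contradiction. Hence $m\to\infty$.

Now fix $\alpha\in(0,\beta)$. By Corollary 3A, $\rho^2$ is quadratic for every $\rho\in\Omega_\alpha$. In particular $s_\rho(2)=2>2^\alpha$. By Lemma 1b(ii), every sequence $r\to0$ has a subsequence along which $\rho_r^2$ tends to a quadratic form. By Lemma 1a, $j$ varies slowly. ∎

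By Plancherel's theorem, $j$ is bounded exactly when $K$ has a square integrable weak gradient on all of $R^d$.

COROLLARY 4A. *Let $nh^{d+4}\to\infty$. If $j$ is bounded, then*

$$(nh^{d+2})^{1/2}(\theta_n-\bar\theta_n)\to N\Big(0,\ f(\theta)B^{-1}\Big\{\int\nabla K\,\nabla K^\top dy\Big\}B^{-1}\Big)\tag{4.3}$$

*in distribution. If $j$ is unbounded and (1.6) holds, then $(nh^{d+2})^{1/2}(\theta_n-z_n)$ is not tight for any constants $z_n$.*

PROOF. The first assertion is a case of Theorem 4A(a). If $j$ is unbounded, Fatou's lemma, applied to the sum of $\sigma^2(re)/r^2$ over the coordinate vectors $e$, gives $s(r)/r\to\infty$ as $r\to0$. Along a sequence given by Corollary 3A with $c=1$, the vector $(\theta_n-\bar\theta_n)/hr$ has a nonconstant limit, while

$$(nh^{d+2})^{1/2}hr=m^{1/2}r\sim s(r)/r\to\infty.\qquad∎$$

REMARK. Parzen's theorem is contained in (4.3) and (4.2). His conditions make $K'$ square integrable and $f''$ bounded and continuous, and they imply (1.5) and $nh^5\to\infty$. They also give $\bar f_n'(\theta)=O(h^{1+\delta})$ with $nh^{5+2\delta}\to0$, whence (4.2).

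Formula (4.3) also covers the multivariate biweight kernels. These are the optimal kernels of Yamasaki and Tanaka, who note ([15], Section 2.2) that their own normality theorem does not apply to them.

Normality does not require a finite $\int K'^2$. For $K(y)=(2/\pi)(1-y^2)_+^{1/2}$ and $nh^5\to\infty$, we have $j(T_n)\sim2\pi^{-2}\log(nh^5)$, and so

$$\Big\{\frac{nh^3}{\log(nh^5)}\Big\}^{1/2}(\theta_n-\bar\theta_n)\to N\Big(0,\ \frac{2f(\theta)}{\pi^2f''(\theta)^2}\Big).$$

**5. The other limit laws in dimension one.** For $0<H\le1$ let $Z_H$ be fractional Brownian motion on the line, with $Z_H(0)=0$ and $E\{Z_H(t)-Z_H(t')\}^2=|t-t'|^{2H}$. Let $\tau_H$ and $M_H$ be the location and the value of the maximum of

$$f(\theta)^{1/2}Z_H(t)+\tfrac12f''(\theta)t^2.$$

Thus $\tau_1$ is normal, and $\tau_{1/2}$ has Chernoff's law up to scale.

THEOREM 5A. *Let the standing assumptions of Section 1 hold, with $d=1$ and $nh^5\to\infty$.*

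(a) *Suppose that $\sigma$ varies regularly at $0$ with index $H\in(0,1]$, and let $r_n>0$ solve $\sigma(r)=(nh^5)^{1/2}r^2$. Then*

$$\Big(\frac{\theta_n-\bar\theta_n}{hr_n},\ \frac{D_n}{h^2r_n^2}\Big)\to(\tau_H,M_H)\quad\text{in distribution.}\tag{5.1}$$

(b) *Conversely, suppose that (1.6) holds and that, for some $a_n>0$, $D_n/a_n$ converges in distribution to a variable $M$ which is not almost surely zero. Then $\sigma$ varies regularly at $0$ with some index $H\in(0,1]$, so that (5.1) holds.*

PROOF. (a) Since $\sigma$ is bounded, $r_n\to0$. The uniform convergence theorem for regularly varying functions ([2], Theorem 1.5.2) gives $s(r)\sim\sigma(r)$ and $\rho_r(t)\to|t|^H$ locally uniformly. Potter's bounds ([2], Theorem 1.5.6) give (1.9) with $\alpha=H/2$ for small $r$. Apply Theorem 3A with $c=1$.

(b) We shall recover $\sigma$ from the tail of $M$. Let $\alpha\in(0,\beta)$, $\rho\in\Omega_\alpha$ and $c>0$. Neither $M$ nor $M(\rho,c)$ is almost surely zero. Hence, along the sequence of Corollary 3A, the ratio $a_n/(hr)^2$ has a limit point $\kappa^2(\rho,c)\in(0,\infty)$, and $M(\rho,c)$ has the law of $\kappa^2(\rho,c)M$.

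The mean of $M(\rho,1)$ is bounded above, uniformly on $\Omega_\alpha$, by (2.3) and (2.4). It is uniformly bounded away from zero because $\rho(t)=1$ for some $|t|\le1$. So $\kappa(\rho,1)$ stays in a compact subset of $(0,\infty)$ as $\rho$ ranges over $\Omega_\alpha$.

For large $x$ put $V(x)=\{-2f(\theta)\log P[M>x^2]\}^{-1/2}$. By (2.4),

$$V(x)\sim c\,v_\rho(\kappa(\rho,c)x)\qquad(x\to\infty),\tag{5.2}$$

and for $c=1$ this holds uniformly on $\Omega_\alpha$.

*Regular variation of $V$.* Fix $\rho$. By (5.2), $V(\Lambda x)/V(x)\to1/c$ when $\Lambda=\kappa(\rho,c)/\kappa(\rho,1)$. The numbers $\Lambda$ for which this ratio has a finite positive limit form a multiplicative group. Distinct values of $c$ give distinct $\Lambda$, so the group is uncountable and hence dense. A monotone function with this property varies regularly ([6], VIII.8, Lemma 1). Denote the index by $H-2$. It depends only on the law of $M$, and not on $\alpha$.

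From (5.2) and (2.3) we obtain, as $u\to\infty$, uniformly in $\rho\in\Omega_\alpha$,

$$\frac{v_\rho(ux)}{v_\rho(u)}\to x^{H-2}\quad\text{for each }x>0,\qquad s_\rho(u)=u^{H+o(1)}.\tag{5.3}$$

Since $s_\rho(u)\le1+u$, we have $H\le1$. By Lemma 1b(i), $H\ge\alpha$. As $\alpha<\beta$ was arbitrary, $H\ge\beta$.

*Passage to all scales.* Fix $\alpha\in(0,\beta)$. Since $H>\alpha$, (5.3) shows that Lemma 1b(ii) applies. So every sequence $r\to0$ has a subsequence along which $\rho_r$ converges. Let $\rho^*$ be any such limit. For every $L$ the lemma gives a representation $\rho^*=\rho(u\,\cdot)/s_\rho(u)$, with $\rho\in\Omega_\alpha$ and $u\ge L$. Then

$$v_{\rho^*}(x)/v_{\rho^*}(1)=v_\rho(ux)/v_\rho(u).$$

Letting $L\to\infty$ and using the uniformity in (5.3), we find that

$$v_{\rho^*}(x)=C_1x^{H-2}\quad\text{for all }x>0,\tag{5.4}$$

where $C_1=v_{\rho^*}(1)>0$.

*Identification of the limit.* Equation (5.4) says that

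$$\rho^*(t)\le C_1\{x^H+q(t)x^{H-2}\}\quad\text{for all }t\text{ and all }x>0,$$

and that for each $x$ equality holds at some $t_x\ne0$. For fixed $t\ne0$, the right side has a unique minimum in $x$. It is attained at $x=C_2|t|$ and equals $C_3|t|^H$, where $C_2,C_3>0$ do not depend on $t$. Hence $\rho^*(t)\le C_3|t|^H$, and equality at $t_x$ forces both $|t_x|=x/C_2$ and $\rho^*(t_x)=C_3|t_x|^H$.

Since $x$ is arbitrary and $\rho^*$ is even, $\rho^*(t)=C_3|t|^H$ for all $t$. Since $s_{\rho^*}(1)=1$, we have $C_3=1$. All the limits therefore coincide, and

$$\sigma(rt)/\sigma(r)=\rho_r(t)/\rho_r(1)\to|t|^H\qquad(r\to0).\qquad∎$$

REMARK. The probability density proportional to $|k|^2$ has characteristic function $1-\sigma^2(t)/(2\int K^2)$. The condition in Theorem 5A thus says that this density is attracted to the symmetric stable law of index $2H$. Table 1 shows that every $H\in(0,1]$ occurs. By Theorem 4A, a normal limit for the location alone forces $H=1$ under (1.6). We have not determined whether a nonnormal limit for the location alone forces regular variation.
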